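# On Robust Reinforcement Learning Without Coverage: Exact Sample Complexity Exponent and the Limits of Double-Agent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust reinforcement learning uses samples from a nominal Markov decision process (MDP) to find a policy that performs well in the worst MDP of an uncertainty set. Most guarantees assume that the samples cover the states to which the worst case leads. We determine the cost of removing this assumption. For every nondegenerate uncertainty set that is built state by state and moves probability only among neighboring states, we find the exact exponent of $1/\varepsilon$ in the sample complexity of learning from trajectories. For a $\chi^2$ ball of radius $R$ and discount factor $\gamma$, it is $\max\{2,\ln(1+R)/\ln(1/\gamma)\}$. The adjacent $R$-contamination set has a similar closed form. One algorithm attains the exponent for all these sets, and its guarantee extends to low-rank MDPs with arbitrarily many states. We also prove a dichotomy. Under a Lipschitz condition, the sample complexity is polynomial in all parameters exactly when a second agent can reproduce every perturbation by choosing nominal actions. Otherwise it is exponential in the horizon.

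**Index Terms**—Robust reinforcement learning, uncertainty set, exploration, sample complexity, pessimistic agent.

## I. Introduction

A reinforcement learning (RL) agent is usually trained in a simulator and deployed in a system with somewhat different dynamics. Robust RL (RRL) prepares for the difference by surrounding the simulator, or nominal MDP (N-MDP), with an uncertainty set and minimizing the worst-case cost over that set [2], [3]. The worst case is never observed during training. It must be inferred from nominal trajectories, although it may lead to states that those trajectories almost never visit.

Hwang and Hong [1] proposed two devices for making RRL practical. Their *adjacent* uncertainty set lets nature move only to states that some action could reach in one step. Their *double-agent* algorithms let a second, pessimistic agent act out nature's move inside the simulator. These proposals raise a general question: how well can an agent that only chooses nominal actions imitate a given uncertainty set, and how many samples does an imperfect imitation cost? We answer it with matching upper and lower bounds.

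### A. Related Works

Rates of order $\varepsilon^{-2}$ are known for several uncertainty sets when coverage is supplied, either by a generative model [5] or by an ergodic behavior policy [1], [4], [6]. In the second case the bounds scale with the inverse of the smallest stationary probability. Standard RL needs no such assumption to learn a good policy from a given initial state.

For learners that must explore, Lu *et al.* [7] proved that total-variation RRL is intractable in general, because nature can leave the nominal support. They gave an algorithm under an additional condition. He *et al.* [8] proved upper and lower regret bounds in terms of a supremal ratio between worst-case and nominal visitation probabilities, and showed that learning can be exponentially hard when this ratio is uncontrolled. Function approximation is treated under structural assumptions in [9].

Two special cases are closest to our results. Action perturbations [11] can be learned with polynomially many samples [12]. For iterated conditional value at risk (CVaR), Du, Wang and Huang [10] proved upper and lower regret bounds that are exponential in a finite horizon. To our knowledge, no earlier work gives the optimal rate for general sets or identifies a discount-dependent exponent of $1/\varepsilon$ for this problem.

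We use several established ideas. Our estimation exponent is a Hellinger modulus in the sense of Donoho and Liu [13]. Our exploration exponent plays the role of the transfer exponent in covariate shift [14]. The algorithm performs reward-free exploration [15], [16] by model elimination, analyzed with a determinant argument [17], [18] and a barycentric spanner [19].

### B. Challenges

An exact answer has to overcome two obstacles.

- Ratios between worst-case and nominal probabilities grow geometrically with time and can be unbounded after one step. A sharp bound must weigh the rarity of a state against its discounted importance. It must also let the exploring policy differ from the evaluated policy.
- A lower bound for an arbitrary set cannot insert convenient stochastic transitions along a path. The set would perturb them too, and the additional discounting would change the exponent.

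### C. Our Contributions

- We give a formula for the optimal exponent of $1/\varepsilon$ in terms of two one-step quantities (Theorem 1). We evaluate it for adjacent contamination, $\chi^2$, CVaR, Rényi, Kullback–Leibler (KL) and action-perturbation sets (Corollary 1).
- We attain this exponent without a coverage assumption. With a realizable model class, the bound depends on the rank of the N-MDP instead of its number of states (Theorem 2).
- We turn any one-step failure of imitation into a hard N-MDP with $O(\log(1/\varepsilon))$ states (Theorem 3).
- We characterize the Lipschitz sets that admit polynomial sample complexity (Theorem 4). For finite horizons, we find the exact base of the exponential growth (Theorem 5).

### D. Outline

Section II fixes the learning model. Section III states the main result. Section IV presents the algorithm, and Section V the lower bounds and their consequences. Section VI concludes. Proofs are in the appendices.

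## II. Preliminaries

An N-MDP has a finite state space of size $S$, actions $\{0,\dots,A-1\}$ with $A\ge2$, an initial state $s_0$, a known cost $c(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an unknown kernel $P=(p_s^a)$. Put $H=1/(1-\gamma)$. We write $p\cdot f=\sum_xp(x)f(x)$ and
$$h^2(p,p')=\sum_x\Big(\sqrt{p(x)}-\sqrt{p'(x)}\Big)^2 .$$
The total variation distance is at most $h$.

Given compact uncertainty sets $\mathcal P_s^a$, the robust value of a stationary policy $\pi$ is the unique solution of
$$V^\pi(s)=\sum_a\pi(a|s)\Big[c(s,a)+\gamma\max_{q\in\mathcal P_s^a}q\cdot V^\pi\Big].\tag{1}$$
The optimal values $V^\star$ and $Q^\star$ satisfy the corresponding equation with a minimum over actions [2], [3]. A policy is *$\varepsilon$-optimal* if $V^\pi(s_0)\le V^\star(s_0)+\varepsilon$.

The learner starts at $s_0$, chooses actions adaptively, and moves according to $P$. It may restart from $s_0$ at any time. At each step it may also draw one extra transition from the current state, which it observes but does not follow. This is the *state sharing* of [1]. Every transition counts as one sample. The learner *succeeds* if it returns an $\varepsilon$-optimal policy with probability at least $2/3$.

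## III. Local Uncertainty Sets and Their Exponent

### A. Local Rules

A *configuration* is a tuple $\mathbf p=(p^b)_{b<A}$ of distributions on a finite set. Its neighboring set $\mathcal N(\mathbf p)$ is the union of their supports. The configuration at state $s$ is $P_s=(p_s^b)_b$.

**Definition 1.** A *local rule* specifies a family of admissible configurations, including all deterministic ones. For each admissible $\mathbf p$ and each action $a$, it also specifies a compact set $\mathcal U_a(\mathbf p)$ of distributions on $\mathcal N(\mathbf p)$ that contains $p^a$. Admissibility and the sets $\mathcal U_a$ commute with relabeling $\mathcal N(\mathbf p)$.

An N-MDP is admissible if all its configurations are, and then $\mathcal P_s^a=\mathcal U_a(P_s)$. Write
$$\sigma_a(\mathbf p;f)=\max_{q\in\mathcal U_a(\mathbf p)}q\cdot f,\qquad D(\mathbf p,\mathbf p')=\sum_bh^2(p^b,p'^b).$$

Throughout, we exclude rules under which nature can completely override a deterministic choice.

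**Assumption 1.** In the configuration where action $0$ leads to $x$ and all other actions lead to $y\ne x$, the number $r=\max_{q\in\mathcal U_0}q(y)$ is less than $1$.

### B. The Exponent

**Definition 2.** The *estimation exponent* $\nu^\star$ is the infimum of those $\nu>0$ for which there is a constant $C$ such that
$$|\sigma_a(\mathbf p;V)-\sigma_a(\mathbf p';V)|^\nu\le L\,D(\mathbf p,\mathbf p')\tag{2}$$
holds with $L=C|X|^C$, for every finite set $X$, all admissible $\mathbf p,\mathbf p'$ on $X$, all $a$, and all $V:X\to[0,1]$.

If (2) holds for $\nu$, it holds for every larger exponent. We always take $L\ge1$.

**Definition 3.** For $\beta>0$, the *imitation ratio* is
$$\rho(\beta)=\sup_{\mathbf p,a,f}\ \frac{\sigma_a(\mathbf p;f)}{\max_b\,(p^b\cdot f^\beta)^{1/\beta}},\tag{3}$$
where $\mathbf p$ is admissible and $f\ge0$ is not identically zero on $\mathcal N(\mathbf p)$. The *exploration exponent* is
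$$\beta^\star=\inf\{\beta>0:\gamma\rho(\beta)\le1\}.$$

The numerator in (3) is what nature can obtain from $f$. The denominator is what a pessimistic agent can obtain in the simulator, measured in $L^\beta$. The function $\rho$ is nonincreasing. The infimum of an empty set is $\infty$.

Fix the rule, $A$ and $\gamma$. Let $\omega^\star$ be the infimum of those $\omega>0$ for which, for some constant $C$, some learner succeeds with at most $CS^C\varepsilon^{-\omega}$ samples on every admissible N-MDP and for every $\varepsilon\in(0,1)$.

**Theorem 1.** *Every local rule satisfying Assumption 1 has*
$$\omega^\star=\max\{\nu^\star,\beta^\star\}.$$

*Proof:* See Appendix A. ∎

### C. Comparison

Consider the following rules. All configurations are admissible unless stated otherwise.

- *Adjacent contamination* [1]: $\mathcal U_a=\{(1-R)p^a+Rq\}$, where $q$ is any distribution on $\mathcal N(\mathbf p)$ and $0<R<1$. Nonzero nominal probabilities are at least $p_0\in(0,1/2)$.
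- *Action perturbation* [11]: the same formula, with $q\in\operatorname{conv}\{p^b\}_b$ and no lower bound on probabilities.
- *Rényi ball* of order $\alpha\in(1,\infty]$: the order-$\alpha$ divergence of $q$ from $p^a$ is at most $\ln(1+R)$, where $R>0$. Order $2$ is the $\chi^2$ ball of radius $R$. Order $\infty$ is the CVaR set $q\le(1+R)p^a$. Let $\alpha'=\alpha/(\alpha-1)$, with $\alpha'=1$ for $\alpha=\infty$.
- *KL ball* of any positive radius.

**Corollary 1.** *These rules have the following ratios and exponents.*

| Rule | $\rho(\beta)$ for $\beta\ge1$ | $\omega^\star$ |
|---|---|---|
| Adjacent contamination | $1-R+Rp_0^{-1/\beta}$ | $\max\Big\{2,\ \dfrac{\ln(1/p_0)}{\ln\big(1+\frac{1-\gamma}{\gamma R}\big)}\Big\}$ |
| Action perturbation | $1$ | $2$ |
| Rényi ball | $(1+R)^{1/\beta}$ if $\beta\ge\alpha'$, otherwise $\infty$ | $\max\Big\{2,\ \alpha',\ \dfrac{\ln(1+R)}{\ln(1/\gamma)}\Big\}$ |
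| KL ball | $\infty$ | $\infty$ |

*Proof:* See Appendix B. ∎

Thus $\chi^2$ and CVaR sets retain the usual exponent $2$ exactly when $\gamma^2(1+R)\le1$. Ordinary parameters can be far beyond this threshold. For $\gamma=0.99$ and $R=0.1$, the exponent is about $9.5$. For adjacent contamination with the same parameters and $p_0=1/3$, it is about $11.4$.

**Remark 1.** These rates are consistent with the $\varepsilon^{-2}$ bound in [1], which contains an inverse stationary probability. On our hard instances, every policy reaches the decisive states very rarely. The rates also do not follow from a supremal visitation ratio. That ratio is unbounded over the $\chi^2$ class after one step, and it can be infinite for action perturbations.

## IV. Proposed Algorithm

The learner is given a class $\mathcal M$ of admissible kernels containing $P$, and an upper bound $d$ on the rank of the $SA\times S$ matrix $P$. In the tabular case, $\mathcal M$ consists of all admissible kernels and $d=S$.

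As in [1], a second agent acts in the simulator. Its task here is to find disagreement between the remaining models. Put $T=\lceil H\ln(4H/\varepsilon)\rceil$, and let $\phi$ range over deterministic time-dependent policies of length $T$. The *experiment* of $\phi$ draws $t$ uniformly from $\{0,\dots,T-1\}$, follows $\phi$ for $t$ steps from $s_0$, takes one uniformly random action, and records the whole trajectory. Let $\Delta_\phi(M,M')$ be the Hellinger distance between its laws under kernels $M$ and $M'$.

We use the Le Cam–Birgé estimator [20] in the following form. Suppose a family of distributions has a Hellinger $n^{-1/2}$-net of size at most $e^J$, where $J\ge1$. From $n$ independent samples of any member, one can select a member within squared Hellinger distance $C_0J\ln(e/\delta)/n$ of it, with probability at least $1-\delta$. Here $C_0\ge1$ is an absolute constant.

For the laws of any experiment, a finite class permits $J=1+\ln|\mathcal M|$. The tabular class permits $J=O(S^2A\ln(nSAT))$, by discretizing its entries and applying Lemma 3 below.

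Let $K$ be the least positive integer with $2^K>(1+K(d+1)n^2)^{d+1}$, so that $K=O(d\ln(2dn))$. Set
$$\zeta^2=C_0J\ln(eK/\delta)/n,\qquad \xi^2=16AT^2\sqrt K\,\zeta^2.$$

**Algorithm 1: Robust learning by disagreement**

1. Initialize $\mathcal M_1=\mathcal M$.
2. For $k=1,\dots,K$:
   - Choose $\phi_k$ to maximize the $\Delta_\phi$-diameter of $\mathcal M_k$.
   - If this diameter is at most $2\xi$, return an optimal robust policy of any $\widehat P\in\mathcal M_k$.
   - Otherwise, run the experiment of $\phi_k$ independently $n$ times and compute the estimate $\widehat M_k$.
   - Set $\mathcal M_{k+1}=\{M\in\mathcal M_k:\Delta_{\phi_k}(M,\widehat M_k)\le\zeta\}$.
3. If the class becomes empty or the loop ends, return any policy.

**Theorem 2.** *Suppose $\gamma\rho(\beta)\le1$, and (2) holds on the state space with $\nu=\beta$ and constant $L$. For a suitable $n$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ using*
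$$\widetilde O\Big(L\,d^{3/2}A^2T^4J\,(4HT/\varepsilon)^\beta\Big)$$
*samples. The notation hides logarithmic factors in the displayed quantity and in $1/\delta$.*

*Proof:* See Appendix C. ∎

**Remark 2.** For the first three rules of Corollary 1, $L$ does not depend on $S$. With a finite model class, neither does the sample bound. Moreover, data collection does not use the sets $\mathcal U_a$, so one data set serves every rule for which $\mathcal M$ is admissible. The algorithm is model-based, and we do not claim that it is computationally efficient.

## V. The Limits of Double-Agent Learning

### A. Hard Instances

The next theorem repeats a single configuration to amplify nature's advantage over the second agent.

**Theorem 3.** *Let $\mathbf p$ be admissible, $X=\mathcal N(\mathbf p)$, $q\in\mathcal U_a(\mathbf p)$ and $\beta,\eta>0$. Suppose the nonzero values of $f:X\to[0,F]$ are integer powers of $e^\eta$, and*
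$$\max_b\,p^b\cdot f^\beta\le1\le\gamma\,q\cdot f.\tag{4}$$
*For every $Z>1$ there are two admissible N-MDPs, with common costs and at most $3+|X|(2+\eta^{-1}\ln(2FZ))$ states, such that succeeding on both at accuracy*
$$\varepsilon=\frac{\gamma^2(1-r)}{16FZ}$$
*requires at least $Z^\beta/3$ samples.*

*Proof:* See Appendix D. ∎

### B. A Dichotomy

Call a rule *imitable* if $\mathcal U_a(\mathbf p)\subseteq\operatorname{conv}\{p^b\}_b$ for every admissible $\mathbf p$ and every $a$. Equivalently, a second agent can reproduce each perturbation by randomizing its action.

**Theorem 4.** *If a rule is imitable and satisfies (2) with $\nu=2$ and $L$ polynomial in $S$, then $\operatorname{poly}(S,A,H,1/\varepsilon)$ samples suffice. If a rule is not imitable, then, as $\gamma\to1$, every learner needs $2^{\Omega(H)}$ samples at a constant accuracy on N-MDPs with $O(H)$ states.*

*Proof:* See Appendix E. ∎

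**Remark 3.** The double-agent update of [1] replaces the maximum of $V$ over neighboring states by $V(x')$, where $x'$ is sampled by the pessimistic agent. Its mean is at most $\max_b p_s^b\cdot V$. The two maxima agree in deterministic N-MDPs, where adjacent contamination is imitable. For $p_0<1/2$ it is not imitable. Theorem 4 then shows that no other way of training the two agents from the same kind of samples can have polynomial sample complexity.

### C. Finite Horizons

Now consider undiscounted problems with $T$ steps and time-dependent policies. Say that a rule *has a coin* if, for $\theta$ in some open subinterval of $(0,1)$, the two-point configuration with all rows equal to $(\theta,1-\theta)$ is admissible, and the largest probability $g(\theta)$ that $\mathcal U_0$ gives to the first point is not constant.

**Theorem 5.** *Suppose a rule has a coin and satisfies (2) with $\nu=2$ and a constant $L$. Then*
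$$\widetilde O\big(\operatorname{poly}(S,A,T)\,\rho(2)^{2T}\varepsilon^{-2}\big)$$
*samples suffice. Conversely, fix $0<\lambda<\rho(2)$. For every $T\ge4$ and all $\varepsilon$ sufficiently small in terms of $T$, every learner needs $\Omega(\lambda^{2T}\varepsilon^{-2})$ samples on N-MDPs with $O(T^2)$ states. The implicit constants do not depend on $T$ or $\varepsilon$.*

*Proof:* See Appendix F. ∎

The base $\rho(2)^2$ is $(1-R+R/\sqrt{p_0})^2$ for adjacent contamination. It is $1+R$ for both $\chi^2$ and CVaR sets, and the CVaR case agrees with [10].

## VI. Conclusion

For local uncertainty sets, the cost of exploration is determined by a one-step comparison between nature and an agent acting in the simulator. Together with the difficulty of estimating one backup, this comparison gives the exact sample complexity exponent. It also shows that, among Lipschitz sets, exact imitation by a second agent is necessary and sufficient for polynomial learning. We have not optimized the polynomial factors in $S$ and $H$. Attaining the same exponents with efficient model-free algorithms remains open.

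## Appendix A: Proof of Theorem 1

Let $\beta>\max\{\nu^\star,\beta^\star\}$. Theorem 2 applies to the tabular class with $L$ polynomial in $S$. It gives sample complexity $\operatorname{poly}(S)\,\varepsilon^{-\beta}\operatorname{polylog}(2/\varepsilon)$. Hence $\omega^\star\le\max\{\nu^\star,\beta^\star\}$.

Next let $0<\beta<\beta^\star$. Since $\gamma\rho(\beta)>1$, we can choose $\mathbf p,a,q,f$ and scale $f$ so that (4) holds with its second inequality strict. For small $\eta$, rounding the positive values of $f$ down to powers of $e^\eta$ preserves (4). Theorem 3, with $Z$ proportional to $1/\varepsilon$, gives a lower bound $\Omega(\varepsilon^{-\beta})$ with $S=O(\log(1/\varepsilon))$. Hence $\omega^\star\ge\beta^\star$.

Finally, suppose a learner succeeds with $CS^C\varepsilon^{-\omega}$ samples. Take $X,\mathbf p,\mathbf p',a,V$ as in Definition 2, with
$$G=|\sigma_a(\mathbf p;V)-\sigma_a(\mathbf p';V)|>0.$$
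Give a state $y$ the configuration $\mathbf p$ or $\mathbf p'$. At $y$, action $a$ is free and all other actions cost $1$. Each $x\in X$ costs $V(x)$ and leads to a zero-cost absorbing sink. The two optimal values at $y$ are $\gamma\sigma_a(\mathbf p;V)$ and $\gamma\sigma_a(\mathbf p';V)$. Apply Lemma 1 below with $\varepsilon=\gamma^2(1-r)G/8$.

Conditional on any history, the two laws of the next sample have squared Hellinger distance at most $D=D(\mathbf p,\mathbf p')$. Multiplying the resulting lower bounds on conditional affinities shows that the laws of $N$ samples satisfy $h^2\le ND$. Lemma 1 therefore gives
$$\frac1{9D}\le C(|X|+3)^C\Big(\frac{\gamma^2(1-r)G}{8}\Big)^{-\omega}.$$
This is (2) with $\nu=\omega$ and $L$ polynomial in $|X|$. Hence $\omega^\star\ge\nu^\star$. ∎

**Lemma 1.** *Consider two admissible N-MDPs with common states and costs and a zero-cost absorbing sink. Suppose their optimal values at a state $y$ are $v<v'$, both in $[0,1]$. One can add an initial state so that any learner succeeding on both at accuracy $\varepsilon\le\gamma(1-r)(v'-v)/8$ has output laws at total variation distance at least $1/3$.*

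*Proof:* At the new state $s_0$, action $0$ leads to the sink and costs $\gamma(1-r)(v+v')/2$. All other actions are free and lead to $y$. By Assumption 1, for $b\ne0$,
$$Q^\star(s_0,0)-Q^\star(s_0,b)=\gamma(1-r)\Big(\frac{v+v'}2-V^\star(y)\Big).$$
This difference has opposite signs in the two N-MDPs and magnitude at least $4\varepsilon$. Also, $V^\pi(s_0)\ge\sum_b\pi(b|s_0)Q^\star(s_0,b)$. An $\varepsilon$-optimal policy thus has $\pi(0|s_0)\le1/4$ in the first N-MDP and $\pi(0|s_0)\ge3/4$ in the second. The claim follows. ∎

## Appendix B: Proof of Corollary 1

Assumption 1 holds with $r=R$ for the first two rules and $r=0$ for the divergence balls.

A rule with a coin has $\nu^\star\ge2$. Indeed, choose a closed interval inside the coin interval whose endpoints have different values of $g$, and split it into $j$ equal parts. Some consecutive points satisfy
$$|g(\theta)-g(\theta')|=\Omega(1/j),\qquad D=O(1/j^2),\qquad \mathrm{KL}(\theta\|\theta')=O(1/j^2).\tag{5}$$
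Letting $j\to\infty$ rules out (2) for $\nu<2$.

*Adjacent contamination.* If two configurations have different neighboring sets, then $D\ge p_0$. Otherwise their backups of $V\in[0,1]^X$ differ by at most $h(p^a,p'^a)$. Thus (2) holds with $\nu=2$ and $L=1/p_0$. There is a coin with $g(\theta)=(1-R)\theta+R$, so $\nu^\star=2$.

For $\beta\ge1$, let $m$ be the denominator in (3). Then $p^a\cdot f\le m$ and $\max_{\mathcal N(\mathbf p)}f\le p_0^{-1/\beta}m$. Hence $\rho(\beta)\le1-R+Rp_0^{-1/\beta}$. For equality, let action $a$ lead to a point where $f=p_0^{1/\beta}$. Let the other actions lead to points where $f=1$ and $f=0$, with probabilities $p_0$ and $1-p_0$. Solving $\gamma\rho(\beta)\le1$ gives the stated exponent.

*Action perturbation.* Here (2) holds with $\nu=2$ and $L=1$, and $g(\theta)=\theta$. Jensen's inequality gives $\rho(\beta)\le1$ for $\beta\ge1$, with equality for constant $f$.

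*Rényi balls.* With $\Lambda=(1+R)^{1/\alpha'}$, the constraint is $\|q/p^a\|_{L^\alpha(p^a)}\le\Lambda$. For $\beta\ge\alpha'$, Hölder's inequality and monotonicity of Rényi divergence in its order give
$$q\cdot f\le(1+R)^{1/\beta}\|f\|_{L^\beta(p^a)}.$$
Equality holds when all rows coincide, $f$ indicates an atom of mass $1/(1+R)$, and $q$ is concentrated there.

For $\beta<\alpha'$, again take equal rows, and let $f$ indicate an atom of small mass $\theta$. Mixing the row with the point mass on this atom, with weight $(\Lambda-1)\theta^{1/\alpha'}$, is feasible by the triangle inequality. The ratio in (3) is then at least $(\Lambda-1)\theta^{1/\alpha'-1/\beta}$, which diverges as $\theta\to0$. Thus $\beta^\star=\max\{\alpha',\ln(1+R)/\ln(1/\gamma)\}$.

Since $\theta\le g(\theta)\le\Lambda\theta^{1/\alpha'}$, the rule has a coin. It remains to prove $\nu^\star\le\max\{2,\alpha'\}$. The dual formula [21], [22] states that
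$$\sigma_a(\mathbf p;V)=\inf_{z\in\mathbb R}\big\{z+\Lambda\|(V-z)_+\|_{L^{\alpha'}(p^a)}\big\}.$$
For $V\in[0,1]^X$, the objective equals $1$ at $z=1$ and exceeds $1$ outside $[-1/(\Lambda-1),1]$. On this interval, $u=(V-z)_+$ is at most $B=\Lambda/(\Lambda-1)$. The Euclidean triangle inequality gives
$$\Big|\|u\|_{L^{\alpha'}(p)}^{\alpha'/2}-\|u\|_{L^{\alpha'}(p')}^{\alpha'/2}\Big|\le B^{\alpha'/2}h(p,p').$$
The two norms therefore differ by at most $2Bh$ if $\alpha'\le2$, and by at most $Bh^{2/\alpha'}$ if $\alpha'\ge2$. This proves (2) with $\nu=\max\{2,\alpha'\}$ and $L$ independent of $X$.

*KL balls.* A KL ball contains a Rényi ball of positive radius of every order $\alpha>1$. Choosing $\alpha'>\beta$ gives $\rho(\beta)=\infty$. ∎

## Appendix C: Proof of Theorem 2

Write $D_M(s)=D(P_s,M_s)$, and let
$$\mu^\phi=\sum_{t<T}\Pr\nolimits_P^\phi(s_t=\cdot)$$
be the nominal occupancy vector of $\phi$. By Lemma 4 below, with probability at least $1-\delta$ the selected model satisfies
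$$\max_\phi\mu^\phi\cdot D_{\widehat P}\le256A^2T^3\sqrt K\,\zeta^2.$$
Choose $n$ so that the right side is at most $L^{-1}(\varepsilon/(4HT))^\beta$. Since $\gamma^TH\le\varepsilon/4$, Lemma 2 shows that the robust values under $P$ and $\widehat P$ differ by at most $\varepsilon/2$ at $s_0$, for every policy. An optimal robust policy of $\widehat P$ is therefore $\varepsilon$-optimal for $P$. The algorithm uses at most $KnT$ samples, which is the stated bound. ∎

**Lemma 2.** *Under the hypotheses of Theorem 2, every admissible $M$ and every stationary $\pi$ satisfy*
$$|V_P^\pi(s_0)-V_M^\pi(s_0)|\le HT\Big(L\max_\phi\mu^\phi\cdot D_M\Big)^{1/\beta}+\gamma^TH.$$

*Proof:* Define operators on nonnegative functions by
$$(\mathbf Gf)(s)=\gamma\max_a\sigma_a(P_s;f),\qquad(\mathbf Nf)(s)=\max_bp_s^b\cdot f.$$
Both are monotone, subadditive and positively homogeneous. The condition $\gamma\rho(\beta)\le1$ gives $(\mathbf Gf)^\beta\le\mathbf N(f^\beta)$. By induction,
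$$(\mathbf G^tf)^\beta\le\mathbf N^t(f^\beta).\tag{6}$$

Let
$$E(s)=\max_a\sup_{0\le V\le1}|\sigma_a(P_s;V)-\sigma_a(M_s;V)|,$$
so that $E^\beta\le LD_M$ by (2). Put $u=|V_P^\pi-V_M^\pi|$. Since $0\le V_M^\pi\le H$,
$$|\sigma_a(P_s;V_P^\pi)-\sigma_a(M_s;V_M^\pi)|\le\sigma_a(P_s;u)+HE(s).$$
Equation (1) now gives $u\le HE+\mathbf Gu$. Iterating,
$$u\le H\sum_{t<T}\mathbf G^tE+\gamma^TH.$$
By (6) and finite-horizon dynamic programming, for each $t<T$,
$$\big((\mathbf G^tE)(s_0)\big)^\beta\le\max_\phi\mathbb E_P^\phi\big[E(s_t)^\beta\big]\le L\max_\phi\mu^\phi\cdot D_M.$$
Substitution proves the lemma. ∎

**Lemma 3.** *For every $\phi$ and $M$,*
$$\frac{\mu^\phi\cdot D_M}{4AT}\le\Delta_\phi^2(P,M)\le T\,\mu^\phi\cdot D_M.$$

*Proof:* Let $h_t$ be the Hellinger distance between the two experiments conditional on $t$. Then $\Delta_\phi^2=T^{-1}\sum_th_t^2$.

For the upper bound, replace the transitions of $P$ by those of $M$ one at a time, starting with the last. The triangle and Cauchy–Schwarz inequalities give
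$$h_t\le\sum_{i\le t}\sqrt{\mathbb E_P^\phi D_M(s_i)}\le\sqrt{T\,\mu^\phi\cdot D_M}.$$

For the lower bound, write the two conditional laws as $m\otimes\kappa$ and $m'\otimes\kappa'$, where $\kappa,\kappa'$ generate the last state. The triangle inequality and data processing give
$$h(m\otimes\kappa,m\otimes\kappa')\le h_t+h(m,m')\le2h_t.$$
The last action is uniform, so the square of the left side is $\mathbb E_P^\phi D_M(s_t)/A$. Average over $t$. ∎

**Lemma 4.** *With probability at least $1-\delta$, Algorithm 1 returns in step 2, and $\mu^\phi\cdot D_{\widehat P}\le256A^2T^3\sqrt K\zeta^2$ for all $\phi$.*

*Proof:* With probability at least $1-\delta$, every estimate satisfies $\Delta_{\phi_k}(P,\widehat M_k)\le\zeta$. We work on this event, on which $P$ is never eliminated.

Suppose the stopping test fails in all $K$ rounds. For each $k$ there is then $M_k\in\mathcal M_k$ with $\Delta_{\phi_k}(P,M_k)>\xi$. Since $M_k$ survived the earlier rounds, $\Delta_{\phi_i}(P,M_k)\le2\zeta$ for $i<k$. With $\tau=16AT\zeta^2$, Lemma 3 yields
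$$\mu^{\phi_k}\cdot D_{M_k}>\sqrt K\,\tau,\qquad0\le\mu^{\phi_i}\cdot D_{M_k}\le\tau\quad(i<k).\tag{7}$$

All occupancy vectors lie in the span of the rows of $P$ and the point mass at $s_0$. Their span thus has dimension $d'\le d+1$. Choose a basis of maximal volume among them. By Cramer's rule, the coordinate vector $x_i$ of $\mu^{\phi_i}$ lies in $[-1,1]^{d'}$. Let $w_k$ list the inner products of $D_{M_k}$ with the basis vectors. Then $x_i\cdot w_k=\mu^{\phi_i}\cdot D_{M_k}$ and $\|w_k\|_\infty\le2AT$.

Put $\lambda_0=1/((d+1)n^2)$ and $W_k=\lambda_0I+\sum_{i<k}x_ix_i^{\mathsf T}$. Since $\zeta^2\ge1/n$, we have $\lambda_0\|w_k\|_2^2\le\tau^2$. By (7), $w_k^{\mathsf T}W_kw_k\le K\tau^2$. The first inequality in (7) and Cauchy–Schwarz now imply $x_k^{\mathsf T}W_k^{-1}x_k\ge1$. The determinant therefore at least doubles in every round. Bounding it by the trace gives
$$2^K\le\frac{\det W_{K+1}}{\det W_1}\le(1+K/\lambda_0)^{d+1},$$
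contrary to the choice of $K$.

At termination, $\Delta_\phi(P,\widehat P)\le2\xi$ for every $\phi$. Lemma 3 gives $\mu^\phi\cdot D_{\widehat P}\le16AT\xi^2$, as required. ∎

## Appendix D: Proof of Theorem 3

**Construction.** There is a zero-cost absorbing sink, and a penalty state that costs $1$ and leads to the sink. The other states are pairs $(z,x)$, where $x\in X$ and the level $z$ is either $0$ or a power of $e^\eta$ in $(1/2,FZ)$. Note that $F>1$ by (4).

- If $1/2<z<Z$, action $b$ draws $x'\sim p^b$ and leads to $(zf(x'),x')$. A new level of at most $1/2$ is replaced by $0$. Action $a$ is free and all others cost $1$.
- If $z=0$, all actions are free and lead to the sink.
- If $z\ge Z$, all actions are free. They lead to the sink in the first N-MDP and to the penalty state in the second.

Every configuration is deterministic or a relabeling of $\mathbf p$, so both N-MDPs are admissible. Fix a state $y$ of level $1$. Always playing $a$ shows that all optimal values are at most $1$, and that $V^\star(y)=0$ in the first N-MDP.

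**Nature reaches the top.** In the second N-MDP we claim that
$$V^\star(z,x)\ge w(z):=\frac{\gamma(z-1/2)_+}{FZ}.$$
This holds at level $0$. It also holds at levels $z\ge Z$, where $V^\star=\gamma$. At an interior level, (4) gives
$$\gamma\sum_{x'}q(x')\,w(zf(x'))\ge\frac{\gamma(z-\gamma/2)}{FZ}\ge w(z).\tag{8}$$
Replacing a low level by $0$ does not change $w$.

Suppose $m=\max(w-V^\star)>0$. A maximizing state is interior and has $V^\star<1$, so its optimal action is $a$. Nature may choose $q$ there, and (8) gives $V^\star\ge w-\gamma m$ at that state. Thus $m\le\gamma m$, a contradiction. In particular, $V^\star(y)\ge\gamma/(2FZ)$. We add an initial state using Lemma 1, which applies at the stated accuracy.

**The learner rarely reaches the top.** Within an episode, the first inequality in (4) makes $z^\beta$ a nonnegative supermartingale starting from $1$, whatever actions are chosen. The conditional probability that the episode reaches a level $z\ge Z$ is therefore at most $Z^{-\beta}$.

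The two N-MDPs differ only in transitions out of those levels. Their runs, including the samples from state sharing, can be coupled to agree until the trajectory reaches one. With $N$ samples there are at most $N$ nonempty episodes, so the output laws have total variation distance at most $NZ^{-\beta}$. Lemma 1 gives $N\ge Z^\beta/3$. ∎

## Appendix E: Proof of Theorem 4

For an imitable rule,
$$\sigma_a(\mathbf p;f)\le\max_bp^b\cdot f\le\max_b(p^b\cdot f^2)^{1/2}.$$
Theorem 2 thus applies with $\beta=2$ for every $\gamma$.

Otherwise, some $q\in\mathcal U_a(\mathbf p)$ lies outside the convex hull of the rows. Strict separation, followed by a shift, rational approximation and scaling, gives an integer-valued $u$ with
$$q\cdot u>0>\max_bp^b\cdot u.$$
Fix $\lambda>0$ so small that $p^b\cdot e^{\lambda u}\le1$ for every $b$. Set
$$\beta=\frac{\lambda\,q\cdot u}{\ln(1/\gamma)}=\Theta(H),\qquad f=e^{\lambda u/\beta},\qquad\eta=\lambda/\beta.$$
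Jensen's inequality gives $q\cdot f\ge1/\gamma$, so (4) holds. For $\gamma$ close to $1$, we have $\gamma\ge1/2$ and may take $F=2$. Theorem 3 with $Z=2$ gives N-MDPs with $O(H)$ states that require $2^\beta/3$ samples at accuracy $(1-r)/256$. ∎

## Appendix F: Proof of Theorem 5

For the upper bound, repeat the proof of Lemma 2 with $\gamma=1$ and time-dependent values in $[0,T]$. Inequality (6) becomes $(\mathbf G^tf)^2\le\rho(2)^{2t}\mathbf N^t(f^2)$, and there is no truncation term. Since $\rho(2)\ge1$, every policy has value error at most
$$T^2\rho(2)^T\Big(L\max_\phi\mu^\phi\cdot D_{\widehat P}\Big)^{1/2}.$$
Lemma 4 makes this at most $\varepsilon/2$ with the stated number of samples.

For the lower bound, fix $\lambda<\lambda_1<\rho(2)$. As in Appendix A, choose $\mathbf p,a,q,f$ with $\max_bp^b\cdot f^2\le1$ and $q\cdot f\ge\lambda_1$, where the nonzero values of $f$ are powers of some $e^\eta$.

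Start from a state $y$ of level $1$ and apply the level transitions of Appendix D for exactly $m=T-3$ steps, with neither boundary. Action $a$ is free and the others cost $1$. Record the step number in the state. There are $O(m)$ possible levels, and hence $O(T^2)$ states.

If all transitions follow $q$, the expected final level is at least $\lambda_1^m$. Some final level $Z>0$, reached with probability $w$ under $q$, therefore satisfies $Zw=\Omega(\lambda_1^m/m)$. Under any nominal policy, the expected squared final level is at most $1$, so this level is reached with probability at most $Z^{-2}$.

At final level $Z$, place a coin leading to the penalty state with probability $\theta$ and to the sink otherwise. Action $0$ is free there and the others cost $1$. All other final states lead to the sink at no cost. The free actions are optimal, because their values are at most $1$. By positive homogeneity, the value at $y$ is $w^\star g(\theta)$, where $w^\star\ge w$ does not depend on $\theta$.

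For small $\varepsilon$, choose $\theta,\theta'$ from (5) with $j=\Theta(w/\varepsilon)$, taking the constant small enough for Lemma 1 to apply. Its proof is unchanged for a finite horizon with $\gamma=1$. A learner using $N$ samples observes at most $2NZ^{-2}$ coin samples in expectation. By the chain rule, the KL divergence between its two runs is $O(NZ^{-2}j^{-2})$. Pinsker's inequality and Lemma 1 give
$$N=\Omega\big((Zw)^2\varepsilon^{-2}\big)=\Omega\big(\lambda_1^{2m}m^{-2}\varepsilon^{-2}\big)=\Omega\big(\lambda^{2T}\varepsilon^{-2}\big).\qquad∎$$
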